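\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\def\GED{\operatorname{GED}}
\def\P{\operatorname{P}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Rigidity of convergence rates for powered order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Let $M_{n,r}$ be the $r$th largest of $n$ independent observations with distribution function $F$, where $r$ is fixed and $F(0)<1$. We ask for which $F$ a power of $|M_{n,r}|$ can converge quickly to its Gumbel-type limit, when the power and the normalizing constants may all depend on $n$. With no further assumption on $F$, we show that a uniform error $O((\log n)^{-\beta})$ with $\beta>3$ forces $1-F(x)\sim C\exp(-Ax^{p})$ or $1-F(x)\sim Cx^{-A}$. We find the integral test behind this threshold and the sharp constants at $\beta=3$. We also characterize the distributions that attain $O((\log n)^{-\beta})$, $\beta>0$, or $O(n^{-\beta})$, $0<\beta\le1$. For the general error distribution with shape $v\ne1$, no change of the tail by a factor $x^{o(1)}$ can reduce the upper limit of $(\log n)^{3}$ times the least error.
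\end{quote}

\section{Introduction}

The general error distribution $\GED(v)$, $v>0$, has density proportional to $\exp(-\frac12|x/\lambda|^{v})$, where $\lambda$ is chosen to give unit variance. We write $G_v$ for its distribution function. It is the normal law for $v=2$ and the Laplace law for $v=1$, and it illustrates how a change of scale can speed up the convergence of extremes.

Let $M_{n,r}$ be the $r$th largest observation in an independent sample of size $n$, and put
\[
\Lambda_r(x)=\exp(-e^{-x})\sum_{j=0}^{r-1}\frac{e^{-jx}}{j!}.
\]
Hall (1979) proved that the best uniform rate for linearly normalized normal maxima is $1/\log n$, and Hall (1980) obtained $1/(\log n)^{2}$ by squaring; see also Zhou and Ling (2016). Maxima from $\GED(v)$ were treated by Peng et al.\ (2010) and Jia and Li (2014). Lu and Peng (2019) expanded the distribution of $|M_{n,r}|^{p}$ for $\GED(v)$ samples around $\Lambda_r$. Their rates are $1/\log n$ for $p\ne v$, $1/(\log n)^{2}$ for $p=v\ne1$, and $1/n$ for $p=v=1$. For other distributions, acceleration by Box--Cox transformations was studied by Teugels and Vanroelen (2004) and by Wadsworth et al.\ (2010), who let the power vary with $n$. Limit laws under varying powers appear in Angeletti et al.\ (2012).

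These papers start from a well-behaved tail and deduce the behavior of the extremes. We ask the opposite question, which is suggested by the exceptional position of the Laplace law: \emph{if some choice of powers makes the convergence fast, what must the tail be?} Converse results for linear normalization are due to Smith (1982), Rootz\'en (1984), Falk and Marohn (1993), Kaufmann (1995) and de Haan and Resnick (1996). In particular, polynomial rates are tied to neighborhoods of generalized Pareto laws. Such results can be applied to one fixed power of the sample. They do not cover a power that changes with $n$, since there is then no single parent distribution to which they apply.

Let the sample have distribution function $F$ with $F(0)<1$, and write $\bar F=1-F$. Let $T_p(z)=(z^{p}-1)/p$ for $p\ne0$ and $T_0(z)=\log z$, with $T_p(0)=-\infty$ for $p\le0$. The least error that powering can achieve is
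\begin{equation}\label{delta}
\delta_{n,r}(F)=\inf_{p\in\mathbb R,\ c>0,\ d\in\mathbb R}\ \sup_{x\in\mathbb R}
\Big|\P\big(T_p(|M_{n,r}|)\le cx+d\big)-\Lambda_r(x)\Big|.
\end{equation}
This includes every linear normalization of $|M_{n,r}|^{p}$ with $p>0$. We say that $F$ has a \emph{pure tail} if $\bar F(x)\sim W(x)$ as $x\to\infty$, where
\begin{equation}\label{pure}
W(x)=C\exp(-Ax^{p})\quad\text{or}\quad W(x)=Cx^{-A},\qquad A,C,p>0.
\end{equation}
Our main result is that $F$ has a pure tail whenever $\sum n^{-1}(\log n)^{2}\delta_{n,r}(F)<\infty$. We do not assume that $F$ is continuous, that it lies in a domain of attraction, or that the powers are bounded.

The threshold comes from a linear differential equation. Call a positive $C^{3}$ function $Q$ on a half-line $[t_0,\infty)$ a \emph{quantile curve} if $Q'>0$, and set
\begin{equation}\label{defect}
w=Q/Q',\qquad \eps=w''/w.
\end{equation}
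Suppose that $\bar F(Q(t))=e^{-t}$. For the functions \eqref{pure}, $w$ is affine and $\eps=0$. In general $w'(\log n)$ is the locally best power, and in the Gumbel domain it agrees with the choice of Wadsworth et al.\ (2010). The remaining error is a cubic term with coefficient $\eps(\log n)$, much as in the penultimate approximations of Cohen (1982), Gomes and de Haan (1999) and Kaufmann (2000). Its size is governed by the positive constant
\begin{equation}\label{K}
K_r=\min_{\deg P\le2}\ \sup_{x\in\mathbb R}\Lambda_r'(x)\Big|\frac{x^{3}}6-P(x)\Big|,
\end{equation}
where $P$ ranges over real polynomials.

The main step is to construct such a curve for an arbitrary $F$, knowing only that $\delta_{n,r}(F)\to0$, and to do so without losing the constant $K_r$. The tail can then be read off from $w''=\eps w$. The idea of replacing a tail by a smooth equivalent one goes back to Balkema and de Haan (1972). Our smoothing is nonlinear, so that it reproduces every tail in \eqref{pure} exactly.

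Section \ref{sec2} states the results, and Section \ref{sec3} contains the lemmas and proofs.

\section{Main results}\label{sec2}

The rank $r\ge1$ is fixed throughout.

\begin{theorem}\label{thm1}
Let $F$ be any distribution function with $F(0)<1$.
\begin{itemize}
\item[(i)] If $\sum_n n^{-1}(\log n)\,\delta_{n,r}(F)<\infty$, then $F$ has infinite right endpoint, and either $-\log\bar F$ is regularly varying with positive index or $\bar F$ is regularly varying with negative index.
\item[(ii)] If $\sum_n n^{-1}(\log n)^{2}\,\delta_{n,r}(F)<\infty$, then $F$ has a pure tail.
\item[(iii)] If $\Theta=\limsup_{n\to\infty}(\log n)^{3}\delta_{n,r}(F)<\infty$, then for some $A,p>0$,
\[
\limsup_{x\to\infty}\frac{|\log\bar F(x)+Ax^{p}|}{\log x}\le\frac{p\,\Theta}{K_r}
\qquad\text{or}\qquad
\limsup_{x\to\infty}\frac{|\log\bar F(x)+A\log x|}{\log\log x}\le\frac{\Theta}{2K_r}.
\]
\item[(iv)] Let $0<\beta\le1$. Then $\delta_{n,r}(F)=O(n^{-\beta})$ if and only if $\bar F(x)=W(x)\{1+O(W(x)^{\beta})\}$ as $x\to\infty$ for one of the functions \eqref{pure}.
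\end{itemize}
\end{theorem}

To treat general rates, put $\theta(x)=\max(e^{x/2},e^{-x})$. A positive function $\rho$ on $[t_0,\infty)$ is \emph{admissible} if $\rho(t)\to0$ and, for some $C$,
\begin{equation}\label{adm}
\rho(t+x)\le C\rho(t)\theta(x)\qquad\text{whenever } t\ge t_0,\ t+x\ge t_0.
\end{equation}
This implies $e^{-t}=O(\rho(t))$. Examples are $t^{-\beta}$ for $\beta>0$ and $e^{-\beta t}$ for $0<\beta\le1$.

\begin{theorem}\label{thm2}
Let $F$ be any distribution function with $F(0)<1$.
\begin{itemize}
\item[(i)] Let $\rho$ be admissible. Then $\delta_{n,r}(F)=O(\rho(\log n))$ if and only if there is a quantile curve $Q$ such that, as $t\to\infty$,
\[
\bar F(Q(t))=e^{-t}\{1+O(\rho(t))\}\qquad\text{and}\qquad \eps(t)=O(\rho(t)).
\]
In particular, this rate holds for one rank if and only if it holds for every fixed rank.
\item[(ii)] If $\delta_{n,r}(F)=O((\log n)^{-\beta})$ with $\beta>2$, then there are a fixed $p\ge0$ and constants $c_n>0$, $d_n$ for which the supremum in \eqref{delta} is $O((\log n)^{1-\beta})$.
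\end{itemize}
\end{theorem}

Call a continuous positive function $\rho$ \emph{slow} if $\rho(t)\to0$ and $\rho(t+x)/\rho(t)\to1$ for each $x$ as $t\to\infty$. Then $\rho(\log y)$ is slowly varying. By the uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Theorems 1.2.1 and 1.5.6), the convergence is locally uniform in $x$, and $\rho(t+x)\le2\rho(t)e^{|x|/2}$ when $t$ and $t+x$ are large. Hence $\rho$ is admissible and $e^{-t}=o(\rho(t))$.

We call $F_0$ \emph{regular} if $\bar F_0(Q_0(t))=e^{-t}$ for a quantile curve $Q_0$ such that $|\eps_0|$ is slow. Here $w_0$ and $\eps_0$ are defined from $Q_0$ by \eqref{defect}.

\begin{theorem}\label{thm3}
\begin{itemize}
\item[(i)] If $F_0$ is regular, then $\delta_{n,r}(F_0)\sim K_r|\eps_0(\log n)|$.
\item[(ii)] Let $F_0$ be regular, and suppose that its tail is not pure. Then every distribution function $F$ satisfying $C^{-1}\bar F_0\le\bar F\le C\bar F_0$ for some $C$ has
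\[
\limsup_{n\to\infty}\frac{\delta_{n,r}(F)}{\delta_{n,r}(F_0)}\ge1 .
\]
\item[(iii)] For every slow $\rho$ there is a regular $F$ with $\delta_{n,r}(F)\sim\rho(\log n)$ such that the conclusion of Theorem \ref{thm1}(i) fails if $\int^\infty t\rho(t)\,dt=\infty$, and that of Theorem \ref{thm1}(ii) fails if $\int^\infty t^{2}\rho(t)\,dt=\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $v\ne1$. If $\bar F(x)=x^{o(1)}\{1-G_v(x)\}$ as $x\to\infty$, then
\[
\limsup_{n\to\infty}(\log n)^{3}\delta_{n,r}(F)\ \ge\ K_r\Big|1-\frac1v\Big|
=\lim_{n\to\infty}(\log n)^{3}\delta_{n,r}(G_v).
\]
\end{corollary}

\begin{remark}
Regular laws thus fall into two classes. If the tail is pure, an asymptotically equivalent tail has error $O(1/n)$ by Theorem \ref{thm1}(iv). Otherwise no change of the tail by a bounded factor reduces the error by a fixed proportion for all large $n$. The Laplace law is the only $\GED(v)$ with a pure tail, which accounts for its special role in Lu and Peng (2019).
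\end{remark}

\begin{remark}
Theorem \ref{thm3}(iii) shows that both series in Theorem \ref{thm1} are sharp. So are both constants in Theorem \ref{thm1}(iii). The first is attained by $G_v$. The second is attained by $\bar F(x)=x^{-A}(\log x)^{b}$ for large $x$, $b\ne0$, where $w=A-b/\log x$ and $\eps(t)\sim-2b/t^{3}$.
\end{remark}

\section{The proofs}\label{sec3}

We work on the logarithmic scale. Put
\[
H(u)=-\log\bar F(e^{u})\in[0,\infty],\qquad m_p(u)=T_p(e^{u}),
\]
and let $\mathcal B$ be the set of functions $f=(m_p-d)/c$ with $p,d\in\mathbb R$ and $c>0$. With $\Lambda_r(\infty)=1$, define
\[
E(f,t)=\sup_{u\in\mathbb R}\big|\Lambda_r(H(u)-t)-\Lambda_r(f(u))\big|,\qquad
D(t)=e^{-t}+\inf_{f\in\mathcal B}E(f,t).
\]
Note that $\Lambda_r'(x)=\exp(-rx-e^{-x})/(r-1)!$ is positive and bounded. The letter $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{lem1}
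Uniformly in $p,c,d$, the supremum in \eqref{delta} equals $E(f,\log n)+O(1/n)$, where $f=(m_p-d)/c$. The function $D$ is Lipschitz on $[0,\infty)$, and $D(t)=\delta_{n,r}(F)+O(1/n)$ for $\log n\le t\le\log(n+1)$.
\end{lemma}

\begin{proof}
For $j<r$ and $0\le\tau\le\sqrt n$,
\[
\binom nj\Big(\frac\tau n\Big)^{j}\Big(1-\frac\tau n\Big)^{n-j}
=\frac{e^{-\tau}\tau^{j}}{j!}\Big\{1+O\Big(\frac{1+\tau^{2}}n\Big)\Big\}.
\]
The binomial and Poisson sums over $j<r$ decrease in $\tau$, so both are $O(1/n)$ for $\sqrt n\le\tau\le n$. Taking $\tau=n\bar F(e^{u})$ gives
\[
\P(M_{n,r}\le e^{u})=\Lambda_r(H(u)-\log n)+O(1/n)
\]
uniformly in $u$. Since $F(0)<1$, the probability $\P(M_{n,r}\le0)$ is exponentially small, and we may replace $M_{n,r}$ by $|M_{n,r}|$. This deals with $x$ in the range of $f$. The other values of $x$ are covered by monotonicity, on letting $u\to\pm\infty$. Finally, $|E(f,t)-E(f,s)|\le|t-s|\sup\Lambda_r'$ for every $f$.
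\end{proof}

\begin{lemma}\label{lem2}
There are points $x_0<x_1<x_2<x_3$ such that every polynomial $P$ of degree at most two satisfies
\begin{equation}\label{four}
\max_i\Lambda_r'(x_i)\,|x_i^{3}/6-P(x_i)|\ge K_r .
\end{equation}
For every $\kappa>1/K_r$ there is a compactly supported $C^{\infty}$ probability density $k$ with $\int|k'''|/\Lambda_r'<\kappa$.
\end{lemma}

\begin{proof}
Let $P_*$ attain the minimum in \eqref{K}. The function $\Lambda_r'(x)(x^{3}/6-P_*(x))$ vanishes at $\pm\infty$. By Chebyshev's alternation argument, it takes the values $\pm K_r$ with alternating signs at four points $x_0<\dots<x_3$. Indeed, otherwise some polynomial of degree at most two would have the same sign as this function on its compact set of extremal points, and adding a small multiple of it to $P_*$ would lower the supremum.

The numbers $\mu_i=6/\prod_{j\ne i}(x_i-x_j)$ alternate in sign. The Hermite--Genocchi formula for divided differences gives a probability measure $\nu$ on $[x_0,x_3]$ such that $\sum_i\mu_i\phi(x_i)=\int\phi'''\,d\nu$ for all $\phi\in C^{3}$. Thus $\sum_i\mu_i(x_i^{3}/6-P(x_i))=1$ for every $P$. Taking $P=P_*$ yields
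\[
\sum_i|\mu_i|/\Lambda_r'(x_i)=1/K_r,
\]
and \eqref{four} follows. Now let $k=\nu*\chi$, where $\chi$ is a smooth probability density supported near $0$. Then $k'''(x)=-\sum_i\mu_i\chi(x-x_i)$, so $\int|k'''|/\Lambda_r'\to1/K_r$ as the support of $\chi$ shrinks.
\end{proof}

Let $Q$ be a quantile curve and $V=\log Q$, so that $V'=1/w$. For a given $t$, the members of $\mathcal B$ are exactly the functions
\begin{equation}\label{param}
f(u)=\alpha_0+e^{\alpha_1}w(t)\,m_p(u-V(t)),\qquad p=w'(t)+\alpha_2w(t),
\end{equation}
with real $\alpha_0,\alpha_1,\alpha_2$. Put $\varphi(x)=f(V(t+x))$. Then $\varphi(0)=\alpha_0$, $\log\varphi'(0)=\alpha_1$ and $(\log\varphi')'(x)=(p-w'(t+x))/w(t+x)$. Hence, for $t+x\ge t_0$,
\begin{equation}\label{exact}
\log\varphi'(x)=\alpha_1+\alpha_2\int_0^{x}\frac{w(t)}{w(t+y)}\,dy
-\int_0^{x}\!\!\int_0^{y}\eps(t+z)\frac{w(t+z)}{w(t+y)}\,dz\,dy .
\end{equation}

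\begin{lemma}\label{lem3}
Let $\rho$ be admissible, and suppose that $\eps(t)=O(\rho(t))$ and $H(V(t))=t+O(\rho(t))$. Then $w'/w\to0$, and the following hold as $t\to\infty$ for $f=f_t$ given by \eqref{param}.
\begin{itemize}
\item[(i)] If $\alpha_0,\alpha_1,\alpha_2=O(\rho(t))$, then $E(f,t)=O(\rho(t))$. Moreover, the supremum defining $E(f,t)$, restricted to $u\notin[V(t-N),V(t+N)]$, is at most $(C_N+o(1))\rho(t)$, where $C_N\to0$ as $N\to\infty$.
\item[(ii)] If $E(f,t)\to0$, then $\alpha_0,\alpha_1,\alpha_2=O(E(f,t)+\rho(t))$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g=w'/w$ satisfies $g'=\eps-g^{2}$. Fix $\eta>0$ and consider a half-line on which $|\eps|\le\eta^{2}$. There $g'\le-3g^{2}/4$ whenever $|g|\ge2\eta$. If $g\le-2\eta$ at some point, then $g$ reaches $-\infty$ in finite time, which is impossible. Also $g$ eventually falls below $2\eta$ and stays there. Thus $g\to0$, and we increase $t_0$ so that $|g|\le1/4$.

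(i). We have $w(t+z)/w(t+y)\le e^{|y-z|/4}$, so \eqref{adm} and \eqref{exact} give $|\log\varphi'(x)|\le C\rho(t)\theta(x)$. Let $I_t=\{x:\rho(t)\theta(x)\le c_0\}$. If the constant $c_0>0$ is small, then $I_t\subset[t_0-t,\infty)$ by \eqref{adm}, and
\[
|\varphi(x)-x|+|H(V(t+x))-t-x|\le C\rho(t)\theta(x)\le1,\qquad x\in I_t .
\]
For $x\in I_t$, the difference in the definition of $E(f,t)$ at $u=V(t+x)$ is therefore at most
\[
C\rho(t)\,\theta(x)\sup_{|y-x|\le1}\Lambda_r'(y).
\]
The factor multiplying $\rho(t)$ is bounded and tends to $0$ as $|x|\to\infty$. Both $\Lambda_r(H(u)-t)$ and $\Lambda_r(f(u))$ are $O(\rho(t)^{2})$ when $x$ is the left endpoint of $I_t$, and both are $1-O(\rho(t)^{2})$ at the right endpoint. By monotonicity, their difference is $O(\rho(t)^{2})$ for all remaining $u$.

(ii). Write $e=E(f,t)+\rho(t)$. Then $\varphi(x)=x+O(e)$ on $[-2,2]$, so $\alpha_0=O(e)$. By the mean value theorem, $\log\varphi'=O(e)$ at a point of $(-2,-1)$ and at a point of $(1,2)$. At these points the single integral in \eqref{exact} is $x+o(1)$ and the double integral is $O(\rho(t))$. Solving the two linear equations gives $\alpha_1,\alpha_2=O(e)$.
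\end{proof}

The next lemma is the basis of all the converse statements. The function $q$ in it plays the part of a smoothed optimal power.

\begin{lemma}\label{lem4}
Suppose that $D(t)\to0$, and let $\kappa>1/K_r$. There are a quantile curve $Q=e^{V}$, increasing to the right endpoint of $F$, and a $C^{1}$ function $q$ such that, for large $t$,
\begin{gather}
H(V(t))=t+O(D(t)),\qquad \eps(t)=O(D(t)),\label{sm1}\\
w'(t)=q(t)+O(D(t)w(t)),\qquad |q'(t)|\le\kappa D(t)w(t).\label{sm2}
\end{gather}
\end{lemma}

\begin{proof}
We write $D$ for $D(t)$.

\emph{Step 1: the local form of the quantiles.} Let $V_F(s)=\inf\{u:H(u)\ge s\}$. It is finite for large $s$, and $H(V_F(s)-)\le s\le H(V_F(s))$. For each $t$ choose $f_t\in\mathcal B$ with $E(f_t,t)\le D$. Since $f_t$ is continuous,
\[
\big|\Lambda_r\big(f_t(V_F(t+x))\big)-\Lambda_r(x)\big|\le D .
\]
Hence $|f_t(V_F(t+x))-x|\le(1+o(1))D/\Lambda_r'(x)$, locally uniformly in $x$. In particular, the range of $f_t$ eventually contains any given compact interval. So $f_t$ has a zero $b_*$, and
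\[
f_t(u)=m_{\gamma_*}\big((u-b_*)/a_*\big)
\]
for some $a_*>0$ and real $\gamma_*$. For $\gamma\ne0$ the range of $m_\gamma$ omits $-1/\gamma$, and therefore $\gamma_*\to0$. The inverse of $m_\gamma$ is $\ell_\gamma(x)=\gamma^{-1}\log(1+\gamma x)$, with $\ell_0(x)=x$. We obtain, locally uniformly in $x$,
\begin{equation}\label{local}
V_F(t+x)=b_*+a_*\{\ell_{\gamma_*}(x)+e_t(x)\},\qquad |e_t(x)|\le(1+o(1))\frac{D}{\Lambda_r'(x)} .
\end{equation}
No regularity of $a_*,b_*,\gamma_*$ in $t$ will be needed.

\emph{Step 2: smooth parameters.} Take $k$ from Lemma \ref{lem2}, and put
\[
U(t)=\int V_F(t+x)k(x)\,dx,\qquad L_j(\gamma)=\int\ell_\gamma^{(j)}(x)k(x)\,dx\quad(j\ge0).
\]
The function $U$ is $C^{\infty}$ for large $t$. The $L_j$ are analytic near $0$, with
\[
L_1(\gamma)=1+O(\gamma),\qquad L_2(\gamma)=-\gamma+O(\gamma^{2}),\qquad L_3(\gamma)=O(\gamma^{2}).
\]
Since $U^{(j)}(t)=(-1)^{j}\int V_F(t+x)k^{(j)}(x)\,dx$, formula \eqref{local} gives, for each $j$,
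\begin{equation}\label{jets}
U^{(j)}(t)=b_*\mathbf 1_{j=0}+a_*\{L_j(\gamma_*)+J_j\},\qquad J_j=(-1)^{j}\int e_t\,k^{(j)}=O(D).
\end{equation}
By the choice of $k$, we have $\limsup|J_3|/D<\kappa$.

In particular $U'>0$ and $U''/U'\to0$. The map $L_2/L_1$ vanishes at $0$ and has derivative $-1$ there, so it has an analytic local inverse. We may thus define $C^{\infty}$ functions $\gamma(t)$, $a(t)$, $b(t)$ successively by
\[
\frac{L_2(\gamma)}{L_1(\gamma)}=\frac{U''}{U'},\qquad a=\frac{U'}{L_1(\gamma)},\qquad b=U-aL_0(\gamma).
\]
Comparison with \eqref{jets} shows that
\begin{equation}\label{close}
\gamma=\gamma_*+O(D)\to0,\qquad a=a_*(1+O(D)),\qquad b=b_*+O(a_*D).
\end{equation}
Define smooth functions $R_j(t)$ by
\begin{equation}\label{Rj}
U^{(j)}=b\,\mathbf 1_{j=0}+a\{L_j(\gamma)+R_j\}.
\end{equation}
Then $R_0=R_1=R_2=0$, and $R_j=O(D)$ for every $j$. Because $L_3(0)=L_3'(0)=0$, we also have $R_3=J_3+o(D)$.

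\emph{Step 3: differential equations for the parameters.} Direct differentiation shows that $\partial_x\ell_\gamma=1-\gamma\ell_\gamma-\gamma^{2}\partial_\gamma\ell_\gamma$. Consequently
\[
L_{j+1}=\mathbf 1_{j=0}-\gamma L_j-\gamma^{2}L_j'.
\]
Put $\eta_0=b'/a-1$, $\eta_1=a'/a+\gamma$ and $\eta_2=\gamma'+\gamma^{2}$. Differentiating \eqref{Rj} and using the last identity, we get
\begin{equation}\label{rec}
R_{j+1}=\eta_0\mathbf 1_{j=0}+\eta_1L_j(\gamma)+\eta_2L_j'(\gamma)+(\eta_1-\gamma)R_j+R_j' .
\end{equation}
For $j=0,1,2$ this reads
\[
0=\eta_0+\eta_1L_0+\eta_2L_0',\qquad 0=\eta_1L_1+\eta_2L_1',\qquad R_3=\eta_1L_2+\eta_2L_2' .
\]
Hence $\eta_i=h_i(\gamma)R_3$, where the $h_i$ are analytic near $0$ and $h_2(0)=-1$. In particular,
\begin{equation}\label{eta}
\limsup_{t\to\infty}|\eta_2|/D<\kappa .
\end{equation}

Consider the polynomials in $R_3,R_4,\dots$ with no constant term and with coefficients analytic in $\gamma$ near $0$. Each of them is $O(D)$. This class contains the $\eta_i$, and it is closed under differentiation in $t$, by \eqref{rec} and $\gamma'=\eta_2-\gamma^{2}$. So each derivative of each $\eta_i$ is $O(D)$.

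\emph{Step 4: the curve.} Set $V=b$. Then $V'=a(1+\eta_0)>0$, and $w=1/V'$ satisfies
\[
\frac{w'}w=\gamma+\zeta,\qquad \zeta=-\eta_1-\frac{\eta_0'}{1+\eta_0},\qquad \zeta,\ \zeta'=O(D).
\]
It follows that $\eps=(\gamma+\zeta)'+(\gamma+\zeta)^{2}=\eta_2+O(D)=O(D)$. Put $q=\gamma w$. Then $w'-q=\zeta w$ and $q'=(\eta_2+\gamma\zeta)w$, so \eqref{eta} gives \eqref{sm2}.

Finally, $f_t(V(t))=O(D)$ by \eqref{close}. Together with $E(f_t,t)\le D$, this gives $H(V(t))-t=O(D)$. Since $H(V(t))$ is finite and tends to infinity, $e^{V(t)}$ tends to the right endpoint of $F$.
\end{proof}

Part (i) of the last lemma is classical; see Hartman (1964, Chapter XI). We include the short proof.

\begin{lemma}\label{lem5}
Let $Q$ be a quantile curve.
\begin{itemize}
\item[(i)] If $\int^\infty t|\eps(t)|\,dt<\infty$, then $w'$ has a finite limit $p\ge0$. If $p=0$, then $w$ has a finite positive limit. In both cases,
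\begin{equation}\label{drift}
\frac{|p-w'(t)|}{w(t)}\le\frac Ct\int_t^\infty s|\eps(s)|\,ds\qquad\text{for large }t.
\end{equation}
\item[(ii)] For any $p\ge0$, the function $Y=T_p(Q)$ satisfies
\begin{equation}\label{Y}
(\log Y')'=(p-w')/w .
\end{equation}
If $\int^\infty t|p-w'(t)|/w(t)\,dt<\infty$, then $AY(t)-t$ has a finite limit for some $A>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i). On a sufficiently distant half-line, the contraction principle gives a bounded solution of
\[
w_1(t)=1+\int_t^\infty(s-t)\eps(s)w_1(s)\,ds .
\]
It satisfies $w_1''=\eps w_1$, $w_1\to1$ and $w_1'=o(1/t)$. A second solution is $w_2=w_1\int^{t}w_1^{-2}$, and $w_2'\to1$. Thus $w=\alpha w_1+pw_2$ for some constants $\alpha,p$. Since $w>0$, either $p>0$, or $p=0$ and $\alpha>0$. In both cases $w(s)/w(t)\le Cs/t$ for $s\ge t$ large. Now \eqref{drift} follows from $p-w'(t)=\int_t^\infty\eps w$.

(ii). We have $Y'=Q^{p}/w$, which gives \eqref{Y}. Under the integral condition, $\log Y'$ has a finite limit $-\log A$, and
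\[
\int_T^\infty|\log(AY')|\,dt\le\int_T^\infty(t-T)\,|(\log Y')'|\,dt<\infty .
\]
So $AY'-1$ is integrable at infinity.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.}
By Lemma \ref{lem1}, for $j=1,2$ the series $\sum n^{-1}(\log n)^{j}\delta_{n,r}(F)$ converges if and only if $\int^\infty t^{j}D(t)\,dt<\infty$. Each of the four hypotheses on $\delta_{n,r}(F)$ thus gives $\int^\infty tD(t)\,dt<\infty$. Since $D$ is Lipschitz, $D(t)\to0$. Fix $\kappa>1/K_r$, take $Q$ and $q$ from Lemma \ref{lem4} and $p$ from Lemma \ref{lem5}(i), and put $Y=T_p(Q)$. By \eqref{sm1},
\begin{equation}\label{tail}
-\log\bar F(Q(t))=t+O(D(t)).
\end{equation}

(i). If $p>0$, then $tQ'(t)/Q(t)=t/w(t)\to1/p$, so $Q$ is regularly varying with index $1/p$. By \eqref{tail}, $-\log\bar F\sim Q^{-1}$, which is regularly varying with index $p$. If $p=0$ and $w\to\alpha>0$, then $y\mapsto Q(\log y)$ is regularly varying with index $1/\alpha$. Its inverse is asymptotic to $1/\bar F$, so $\bar F$ is regularly varying with index $-\alpha$. In both cases $Q(t)\to\infty$.

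(ii). By \eqref{drift} and \eqref{sm1}, for large $T$,
\[
\int_T^\infty\frac{t|p-w'(t)|}{w(t)}\,dt\le C\int_T^\infty s^{2}D(s)\,ds<\infty .
\]
Lemma \ref{lem5}(ii) and \eqref{tail} show that $\log\bar F(x)+AT_p(x)$ has a finite limit. So the tail is pure.

(iii). Here $D(t)\le(\Theta+o(1))t^{-3}$. Since $w(t)=O(t)$, \eqref{sm2} shows that $q(t)\to p$ and
\[
\frac{|p-w'(t)|}{w(t)}\le\kappa\int_t^\infty D(s)\frac{w(s)}{w(t)}\,ds+O(t^{-3})
\le\frac{\omega\kappa\Theta+o(1)}{t^{2}},
\]
where $\omega=1$ if $p>0$ and $\omega=1/2$ if $p=0$. Integrating \eqref{Y} twice, we find $A>0$ with
\[
|AY'(t)-1|\le\frac{\omega\kappa\Theta+o(1)}t,\qquad |AY(t)-t|\le(\omega\kappa\Theta+o(1))\log t .
\]
Put $x=Q(t)$. Then \eqref{tail} gives
\[
|\log\bar F(x)+AT_p(x)|\le(\omega\kappa\Theta+o(1))\log t,
\]
where $\log t\sim p\log x$ if $p>0$ and $\log t\sim\log\log x$ if $p=0$. The relation $-\log\bar F\sim AT_p$ determines $p$ and $A$, so they do not depend on $\kappa$. Let $\kappa\downarrow1/K_r$, and rename $A/p$ as $A$ when $p>0$.

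(iv). If $\delta_{n,r}(F)=O(n^{-\beta})$, then $D(t)=O(e^{-\beta t})$. By \eqref{drift} and \eqref{Y}, $(\log Y')'=O(e^{-\beta t})$. Hence $AY(t)=t+B+O(e^{-\beta t})$ for some $A>0$ and $B$. Now \eqref{tail} gives the claim with $W=\exp(B-AT_p)$.

Conversely, define $Q$ by $W(Q(t))=e^{-t}$. Then $\eps=0$ and $H(V(t))=t+O(e^{-\beta t})$. Apply Lemma \ref{lem3}(i) with $\rho(t)=e^{-\beta t}$ and $\alpha_0=\alpha_1=\alpha_2=0$, and then Lemma \ref{lem1}.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
(i). By Lemma \ref{lem1} and \eqref{adm}, the bound $\delta_{n,r}(F)=O(\rho(\log n))$ is equivalent to $D=O(\rho)$. Necessity of the stated condition follows from \eqref{sm1}, and sufficiency from Lemma \ref{lem3}(i).

(ii). Take $Q$ and $p$ as in the preceding proof. In \eqref{param} choose $\alpha_0=\alpha_1=0$ and $\alpha_2=(p-w'(t))/w(t)$, so that the power is $p$ for every $t$. By \eqref{drift}, $\alpha_2=O(t^{1-\beta})$. Apply Lemma \ref{lem3}(i) with $\rho(t)=t^{1-\beta}$, and then Lemma \ref{lem1}.
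\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}.}
(i). Use \eqref{param} with $F=F_0$ and $Q=Q_0$, and let $\rho=|\eps_0|$. If all $\alpha_i$ are $O(\rho(t))$, then \eqref{exact} gives, locally uniformly in $x$,
\[
\varphi(x)-x=\alpha_0+\alpha_1x+\alpha_2\frac{x^{2}}2-\eps_0(t)\frac{x^{3}}6+o(\rho(t)).
\]
Write $\alpha_0+\alpha_1x+\alpha_2x^{2}/2=\eps_0(t)P_t(x)$. Since $H(V(t+x))=t+x$, the difference in the definition of $E(f,t)$ at $u=V(t+x)$ is
\[
\rho(t)\big\{\Lambda_r'(x)\,|x^{3}/6-P_t(x)|+o(1)\big\}.
\]
Choosing $P_t=P_*$, and using Lemma \ref{lem3}(i) outside compact sets of $x$, we get $\limsup D/\rho\le K_r$. Conversely, take $f$ with $E(f,t)\le D(t)$. Lemma \ref{lem3}(ii) shows that its $\alpha_i$ are $O(\rho(t))$, so \eqref{four} gives $\liminf D/\rho\ge K_r$. Lemma \ref{lem1} completes the proof.

(ii). Suppose that the upper limit is less than $1$. We show that $F_0$ has a pure tail. Let $H$ and $D$ refer to $F$. By (i) and Lemma \ref{lem1}, $\limsup D/|\eps_0|<K_r$. Apply Lemma \ref{lem4} with $\kappa$ close to $1/K_r$. We obtain $V,w,q$ and $\eta\in(0,1/2)$ such that, for large arguments,
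\begin{equation}\label{gain}
w'=q+O(|\eps_0|w),\qquad |q'|\le(1-2\eta)|\eps_0|w .
\end{equation}
By Lemma \ref{lem3}, both $w'/w$ and $w_0'/w_0$ tend to $0$.

The two laws have the same right endpoint, so $\psi=V^{-1}\circ\log Q_0$ is defined for large arguments. Comparability of the tails and \eqref{sm1} show that $\psi(s)-s$ is bounded. Since $\psi'=w(\psi)/w_0$, it follows that $\psi'(s+x)/\psi'(s)\to1$ locally uniformly in $x$. Also $\int_s^{s+N}\psi'=N+O(1)$ uniformly in $N$. Letting $s\to\infty$ and then $N\to\infty$ gives $\psi'\to1$.

Let $\sigma$ be the eventual sign of $\eps_0$, and put $Z(s)=\sigma\{w_0'(s)-q(\psi(s))\}$. We have $\eps_0(\psi(s))\sim\eps_0(s)$, so \eqref{gain} gives, for large $s$,
\begin{equation}\label{Z}
Z'\ge|\eps_0|w_0-(1-2\eta)|\eps_0(\psi)|\,w_0\,\psi'^{\,2}\ge\eta|w_0''|>0 .
\end{equation}
Thus $Z$ eventually has constant sign. Integrate \eqref{Z} over $[s-N,s]$ if $Z>0$, and over $[s,s+N]$ if $Z<0$. Since $w_0''(s+x)/w_0''(s)\to1$ locally uniformly and $N$ is arbitrary, we get $|Z|/|w_0''|\to\infty$. Therefore
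\[
(\log\psi')'=\frac{w'(\psi)-w_0'}{w_0}=\frac{-\sigma Z+O(|w_0''|)}{w_0}\sim-\frac{\sigma Z}{w_0}.
\]
So $\log\psi'$ is eventually monotone and tends to $0$. Hence $\psi'-1$ eventually has constant sign, and it is integrable because $\psi(s)-s$ is bounded. The same is then true of $\log\psi'$, and Tonelli's theorem gives
\begin{equation}\label{Zint}
\int^\infty\frac{s\,|Z(s)|}{w_0(s)}\,ds<\infty .
\end{equation}

Suppose that $Z(s_1)>0$ for some large $s_1$. Then \eqref{Z} gives, for $s\ge s_1$ and some $c>0$,
\[
Z(s)\ge Z(s_1)+\eta|w_0'(s)-w_0'(s_1)|\ge c\,(1+|w_0'(s)|).
\]
By \eqref{Zint}, both $w_0'/w_0$ and $s/w_0$ are integrable at infinity. The first fact makes $w_0$ bounded, which contradicts the second.

Thus $Z<0$ eventually, and $|Z(s)|\ge\eta\int_s^\infty|w_0''|$. Consequently $w_0'$ has a finite limit $p$, which is nonnegative because $w_0>0$, and $|Z|\ge\eta|p-w_0'|$. By \eqref{Zint} and Lemma \ref{lem5}(ii), $F_0$ has a pure tail, contrary to the assumption.

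(iii). We may assume that $\rho$ is continuous and positive on $[0,\infty)$. Put $\eps=\rho/K_r$, and solve $w''=\eps w$ with $w(0)=w'(0)=1$. Then $w$ is increasing and convex, and $w(t)\ge1+t$. Let $Q(t)=\exp\int_0^{t}ds/w(s)$, and let $F$ be the law of $Q(\xi)$ for a standard exponential variable $\xi$. This law is regular, and (i) gives $\delta_{n,r}(F)\sim\rho(\log n)$.

If $\int t\rho=\infty$, then $w'\to\infty$ and $\log Q(t)=o(\log t)$. Both alternatives in Theorem \ref{thm1}(i) require $\liminf\log Q(t)/\log t>0$, so both fail. In particular the tail is not pure.

Now let $\int t\rho<\infty$ and $\int t^{2}\rho=\infty$. Then $w'\uparrow p\in(0,\infty)$, and $-\log\bar F$ is regularly varying with index $p$. A pure tail would therefore mean that $AY(t)-t$ converges for some $A>0$, where $Y=T_p(Q)$. By \eqref{Y} and the monotonicity of $w$, we have $(\log Y')'(t)\ge\int_t^\infty\eps>0$. So $AY'$ would increase to $1$, and $-\log(AY')$ would be integrable. But
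\[
\int_0^\infty-\log(AY'(t))\,dt\ge\int_0^\infty\!\!\int_t^\infty(s-t)\eps(s)\,ds\,dt=\frac12\int_0^\infty s^{2}\eps(s)\,ds=\infty ,
\]
a contradiction.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
For $x>0$ put $y=x^{v}/(2\lambda^{v})$. Then
\[
e^{-t}:=1-G_v(x)=\frac{y^{1/v-1}e^{-y}S(y)}{2\Gamma(1/v)},\qquad
S(y)=\int_0^\infty e^{-s}\Big(1+\frac sy\Big)^{1/v-1}ds .
\]
The function $S$ is $C^{\infty}$ in $1/y\in[0,\infty)$, so the expansion $S(y)=1+(1/v-1)/y+O(y^{-2})$ may be differentiated. Since $dy/dt=S(y)$ and $t\sim y$, we obtain
\begin{equation}\label{ged}
w=\frac{vy}{S(y)},\qquad w'=v+\frac{1-v}y+O(y^{-2}),\qquad w''=\frac{v-1}{y^{2}}+O(y^{-3}).
\end{equation}
Hence $\eps(t)\sim(1-1/v)t^{-3}$, and Theorem \ref{thm3}(i) gives the limit for $G_v$.

For $F$ as in the corollary,
\[
\log\bar F(x)=-\frac{x^{v}}{2\lambda^{v}}+(1-v+o(1))\log x .
\]
If $\Theta<\infty$, the first alternative in Theorem \ref{thm1}(iii) must hold, with $p=v$ and $A=1/(2\lambda^{v})$. It gives $|1-v|\le v\Theta/K_r$.
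\qed

\begin{remark}
The factor $\log n$ lost in Theorem \ref{thm2}(ii) cannot be removed in general. For $G_v$ with $v\ne1$ and any fixed $p$, \eqref{ged} gives $|\alpha_2|=|p-w'(t)|/w(t)\ge ct^{-2}$ for some $c>0$ and all large $t$. By Lemma \ref{lem3}(ii) with $\rho(t)=t^{-3}$, every fixed power has uniform error at least of order $(\log n)^{-2}$. This is the order found by Hall (1980) and by Lu and Peng (2019) for $p=v$.
\end{remark}

\begin{remark}
The upper limits in Theorem \ref{thm3}(ii) and Corollary \ref{cor} cannot be replaced by lower limits. Start from $G_v$ with $v\ne1$, choose large $t_j=\log n_j$ with $t_{j+1}\ge4t_j$, and put $N_j=\sqrt{t_j}$. Let $f_j$ be given by \eqref{param} at $t=t_j$ with all $\alpha_i=0$. By \eqref{exact}, $f_j(V(t_j+x))=x+O(t_j^{-3/2})$ for $|x|\le N_j$. On $[V(t_j-N_j),V(t_j+N_j))$ replace $H$ by $t_j+\max\{-N_j,\min(N_j,f_j)\}$. The resulting law has $\bar F\sim1-G_v$ and $\delta_{n_j,r}(F)=O(\exp(-\sqrt{\log n_j}))$.
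\end{remark}

\end{document}
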